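# AN EXACT CONDITION ON THE VISCOSITY WEIGHTS FOR BI-LEVEL VARIATIONAL INEQUALITIES WITH DEMIMETRIC AND NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inertial projection and contraction viscosity scheme for a Lipschitz, weakly continuous, pseudomonotone variational inequality with two fixed point constraints. One constraint is given by a demimetric mapping, which is relaxed, and the other by a nonexpansive mapping, which is applied without averaging. Among weights that tend to zero and have divergent sum, we determine exactly those for which the scheme converges strongly for all admissible data in all Hilbert spaces. Two conditions are needed. The first excludes resonance with plane rotations and is the only one needed in finite dimensions. The second forbids the weights to concentrate on sets whose reciprocal gaps have bounded sum. The second obstruction persists without the demimetric mapping. For weights concentrated at the times $\lfloor j^c\rfloor$, $c>1$, convergence in all finite-dimensional spaces holds exactly when $c$ is not an integer, while convergence in all Hilbert spaces holds exactly when $c<2$.

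**Keywords.** Demimetric mapping; Projection and contraction method; Pseudomonotone mapping; Variational inequality; Viscosity weights.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. Given $A,T,S:H\to H$, we consider the problem of

$$\text{finding } x^*\in\Omega:=VI(C,A)\cap Fix(T)\cap Fix(S). \tag{1.1}$$

Here $Fix$ denotes the fixed point set, and $VI(C,A)$ is the set of $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$.

The operator $A$ will be pseudomonotone: $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. The mapping $S$ will be nonexpansive. The mapping $T$ will be $\rho$-demimetric for some $\rho<1$ in the sense of Takahashi [2]: it has a fixed point, and

$$\langle x-p,x-Tx\rangle\ge\tfrac{1-\rho}{2}\|x-Tx\|^2\qquad\forall x\in H,\ p\in Fix(T).$$

Strong convergence for such problems is usually obtained from Halpern's iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$ [3] or its viscosity form [4]. Halpern showed that the conditions

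$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty \tag{1.2}$$

are necessary. Wittmann [5] and Xu [6] proved convergence under additional bounds on $|\alpha_{n+1}-\alpha_n|$. In work on a problem of Reich [7], Suzuki [8] showed that (1.2) alone is insufficient. It does suffice if $S$ is averaged [9, 10] or strongly nonexpansive [11]. Weights that depend on the iterates are treated in [12].

Godwin et al. [1] combined viscosity and inertia with the projection and contraction method of He [13] and Sun [14], followed by the step $I-t_n(I-T)$. They assume only (1.2) on the weights and allow $t_n\le1-\rho$. At the critical value $t_n=1-\rho$, the descent term in their proof vanishes, and their theorem does not hold as stated (see Remark 3.1). If $T$ is a $\rho$-strict pseudocontraction, the critical step is nonexpansive but need not be averaged. The step before it does not increase distances to solutions, but it can separate two iterates. Which weights make such a composition converge?

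We answer this question for Algorithm 3.1, which contains both a subcritical demimetric step and an unaveraged nonexpansive step. For a finite set $F=\{s_1<\dots<s_\ell\}\subset\mathbb N$, put

$$\alpha(F)=\sum_{n\in F}\alpha_n,\qquad \mathcal E(F)=\sum_{i<\ell}\frac1{s_{i+1}-s_i}.$$

A *window sequence* is a sequence of finite intervals $I_j\subset\mathbb N$ with $\min I_j\to\infty$ and $\alpha(I_j)\le1$. Consider the following conditions, each required for every window sequence.

- **(R)** $\sum_{n\in I_j}\alpha_n\zeta^n\to0$ for each complex $\zeta\ne1$ with $|\zeta|=1$.
- **(G)** $\alpha(F_j)\to0$ whenever $F_j\subset I_j$ and $\mathcal E(F_j)\le1$.

Under (1.2) and the assumptions of Section 3, we prove that the scheme converges strongly for all data if and only if (R) and (G) hold. Condition (R) is the obstruction coming from plane rotations. It is the only obstruction in finite dimensions, and also when $C=H$, $A=0$ and $T=I$. Condition (G) therefore arises from composing the steps in an infinite-dimensional space.

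The case $T=I$ is the scheme of [1] at its critical step. In that case (R) and (G) are sufficient, (R) alone is not, and the exponent given by (G) is sharp.

Section 2 collects the tools, and Section 3 states the scheme. The characterization is proved in Section 4. Section 5 treats an explicit family of weights with $T=I$, and Section 6 concludes.

## 2. Preliminaries

Deleting points of $F$ does not increase $\mathcal E(F)$. By the Cauchy–Schwarz inequality, keeping every $N$th point divides $\mathcal E(F)$ by at least $N^2$, and

$$|F|\le1+\sqrt{|I|\,\mathcal E(F)}\quad\text{if $F$ lies in an interval $I$}. \tag{2.1}$$

**Lemma 2.1.** [15] *If $A$ is continuous and pseudomonotone, then $p\in C$ belongs to $VI(C,A)$ if and only if $\langle Ax,x-p\rangle\ge0$ for all $x\in C$.*

**Lemma 2.2.** (Kirszbraun–Valentine [16]) *A nonexpansive mapping from a subset of one Hilbert space into another has a nonexpansive extension to the whole space.*

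**Lemma 2.3.** [17] *A nonexpansive mapping of a compact metric space onto itself is an isometry.*

**Lemma 2.4.** *Assume (1.2), and let $\Lambda>0$.*

(a) *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\Lambda\alpha_n)a_n+\alpha_nb_n$ for large $n$. If $\limsup_j\sum_{n\in I_j}\alpha_nb_n\le0$ for every window sequence, then $a_n\to0$.*

(b) *Suppose that complex numbers satisfy $a_{n+1}=(1-\Lambda\alpha_n)a_n+\alpha_nb_n$ for large $n$. Then $a_n\to0$ if and only if $\sum_{n\in I_j}\alpha_nb_n\to0$ for every window sequence.*

*Proof.* Divide a tail of $\mathbb N$ into consecutive intervals $I$ with $1/2\le\alpha(I)\le1$. Iterating from the first index $k$ of such an interval to an index $n$ in it gives the expression

$$a_k\prod_{i=k}^n(1-\Lambda\alpha_i)+\sum_{i=k}^nc_i\alpha_ib_i,\qquad 0\le c_k\le\dots\le c_n=1.$$

The last sum is a convex combination of the sums $\sum_{i=l}^n\alpha_ib_i$. Hence $|a_{n+1}|\le|a_k|+o(1)$ throughout the interval, and $|a_{n+1}|\le e^{-\Lambda/2}|a_k|+o(1)$ at its end. This proves (a) and the sufficiency in (b). For necessity, sum $\alpha_nb_n=a_{n+1}-a_n+\Lambda\alpha_na_n$ over $I_j$. □

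## 3. The Proposed Scheme and Its Features

**Assumptions**

- (A1) $A:H\to H$ is Lipschitz continuous and pseudomonotone on $H$, and sequentially weakly continuous on $C$.
- (A2) $T$ is uniformly continuous and $\rho$-demimetric. Also $I-T$ is demiclosed at zero: $x_i\rightharpoonup p$ and $x_i-Tx_i\to0$ imply $Tp=p$.
- (A3) $t_*\le t_n\le1-\rho-t_*$ for some $t_*>0$.
- (A4) $S$ is nonexpansive, and $f:H\to H$ is an $L$-contraction with $L<1$.
- (A5) $\Omega\ne\emptyset$.
- (A6) $\alpha_n\in(0,1)$ satisfies (1.2), and $0\le\gamma_n=o(\alpha_n)$.

**Algorithm 3.1.**

**Initialization:** Take $x_0,x_1\in H$, $\tau_1>0$, $\mu\in(0,1)$, and $\beta\in(0,2)$. For $n\ge1$, proceed as follows.

**Step 1:** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\gamma_n$. Set $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2:** Set $y_n=P_C(w_n-\tau_nAw_n)$ and $d_n=w_n-y_n-\tau_n(Aw_n-Ay_n)$.

**Step 3:** Set $z_n=w_n-\beta\eta_nd_n$, where $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$, with $\eta_n=0$ if $d_n=0$.

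**Step 4:** Set

$$q_n=z_n-t_n(z_n-Tz_n),\qquad v_n=Sq_n,\qquad x_{n+1}=\alpha_nf(v_n)+(1-\alpha_n)v_n.$$

**Step 5:** Set $\tau_{n+1}=\min\{\tau_n,\ \mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\}$, with $\tau_{n+1}=\tau_n$ if $Aw_n=Ay_n$.

The sets $E:=VI(C,A)\cap Fix(T)$ and $\Omega$ are closed and convex, by Lemma 2.1 and [2]. We write $x^*$ for the unique fixed point of $P_\Omega\circ f$.

**Remark 3.1.** For $S=I$, this is the scheme of [1] with subcritical steps. If $U$ is a $\rho$-strict pseudocontraction, then $S=I-(1-\rho)(I-U)$ is nonexpansive. With this $S$ and $T=I$, we obtain the scheme of [1] for $U$ at the critical step. In particular, every nonexpansive $U$ with $\rho=0$ and step $1$ is allowed in [1]. The rotations in Theorem 4.2 and the example in Theorem 5.1 therefore show that [1, Theorem 4.1] needs an additional hypothesis at this endpoint.

**Remark 3.2.** Suppose that $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $|\alpha_{n+1}-\alpha_n|=o(\alpha_n)$, as in [5, 6]. Then the variation of $\{\alpha_n\}$ on $I_j$ tends to zero, and (R) follows by summation by parts. If $\mathcal E(F_j)\le1$, all but at most $N+1$ points of $F_j$ are followed by a gap of length at least $N$. Comparing their weights with averages over $N$ consecutive indices gives $\alpha(F_j)\le1/N+o(1)$, so (G) holds too. In particular, both conditions hold for decreasing weights satisfying (1.2).

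## 4. Main Results

The first lemma gathers standard estimates; compare [1, 18].

**Lemma 4.1.** *Assume (A1)–(A6), and put $\delta_n=\|w_n-z_n\|+\|z_n-q_n\|$. There is $\kappa>0$ such that, for large $n$,*

$$\|q_n-p\|^2\le\|w_n-p\|^2-\kappa\delta_n^2\qquad\forall p\in E. \tag{4.1}$$

*The iterates are bounded. If $\delta_n\to0$ and $x_n\rightharpoonup p$ along a subsequence, then $p\in E$.*

*Proof.* Since $A$ is Lipschitz, $\tau_n$ decreases to a positive limit. Put $\mu'=(1+\mu)/2$. For large $n$, we have $\tau_n\|Aw_n-Ay_n\|\le\mu'\|w_n-y_n\|$. Consequently $\eta_n\ge0$ and

$$\|z_n-w_n\|\ge\tfrac12\beta(1-\mu')\|w_n-y_n\|.$$

For $p\in E$, the projection inequality and Lemma 2.1 give $\langle d_n,y_n-p\rangle\ge0$. Thus $\langle d_n,w_n-p\rangle\ge\eta_n\|d_n\|^2$, and

$$\|z_n-p\|^2\le\|w_n-p\|^2-\tfrac{2-\beta}{\beta}\|z_n-w_n\|^2.$$

The demimetric inequality gives

$$\|q_n-p\|^2\le\|z_n-p\|^2-\tfrac{1-\rho-t_n}{t_n}\|q_n-z_n\|^2.$$

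This proves (4.1). Boundedness follows from

$$\|x_{n+1}-x^*\|\le(1-(1-L)\alpha_n)\|x_n-x^*\|+\gamma_n+\alpha_n\|f(x^*)-x^*\|.$$

Along the given subsequence, $y_n,z_n\rightharpoonup p$ and $z_n-Tz_n\to0$. Hence $p\in C\cap Fix(T)$. If $Ap=0$, we are done. Otherwise, weak continuity gives $\liminf\|Ay_n\|>0$.

Fix $x\in C$. The projection inequality yields $\liminf\langle Ay_n,x-y_n\rangle\ge0$. Adding to $x$ a vanishing multiple of $Ay_n$, we obtain $x'_n\to x$ with $\langle Ay_n,x'_n-y_n\rangle\ge0$. By pseudomonotonicity, $\langle Ax'_n,x'_n-y_n\rangle\ge0$. In the limit, $\langle Ax,x-p\rangle\ge0$, and Lemma 2.1 applies. □

The next proof uses the averaging idea of the nonlinear ergodic theorem [19, 20] and the spectral argument for weighted linear averages [21].

**Lemma 4.2.** *Assume (A1)–(A6), (R), and one of the following:*

(a) *(G) holds;*

(b) *$\dim H<\infty$;*

(c) *$C=H$, $A=0$, and $T=I$.*

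*Then, for every window sequence,*

$$\limsup_j\sum_{n\in I_j}\alpha_n\langle f(x^*)-x^*,x_{n+1}-x^*\rangle\le0. \tag{4.2}$$

*Proof.* Take $x^*$ as the origin, and let $R_0$ bound the norms of all iterates. We have $\|w_n-x_n\|+\|x_{n+1}-v_n\|=O(\alpha_n)$. Choose $K$ so that, for every $\|b\|\le R_0$, the function $x\mapsto\|x\|^2-2\langle x,b\rangle$ changes by at most $K\alpha_n/2$ when $x_n$ is replaced by $w_n$, or $x_{n+1}$ by $v_n$. For large $n$,

$$\Delta_n:=\|x_n\|^2-\|x_{n+1}\|^2+K\alpha_n\ge\kappa\delta_n^2,\qquad \|x_{n+1}-Sx_n\|\le\delta_n+O(\alpha_n).$$

For each fixed $i\in\mathbb Z$ and large $j$, telescoping gives

$$\sum_{n\in I_j}\Delta_{n+i}\le R_0^2+2K. \tag{4.3}$$

Suppose that (4.2) fails. Pass to a subsequence on which its sums exceed a positive constant. Then $\alpha(I_j)\ge c_0>0$. Let $\mathbb M_j$ denote the average over $n\in I_j$ with weights $\alpha_n/\alpha(I_j)$. The largest weight tends to zero, so (4.3) implies

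$$\mathbb M_j\big(\Delta_{n+i}+\delta_{n+i}+\|x_{n+i+1}-Sx_{n+i}\|\big)\to0. \tag{4.4}$$

After a diagonal extraction, we may assume that

$$\mathbb M_jx_{n+1+i}\rightharpoonup\bar x_i,\qquad \mathbb M_j\langle x_{n+1+i},x_{n+1+l}\rangle\to\Gamma(i,l)\qquad(i,l\in\mathbb Z).$$

Our supposition gives $\langle f(0),\bar x_0\rangle>0$. Since $P_\Omega f(0)=0$, it suffices to prove that $\bar x_0\in\Omega$.

**Step 1. A comparison inequality.** First, $\bar x_i\in E$. Otherwise there are $b\in H$ and $\varepsilon>0$ with $\langle b,\bar x_i\rangle>\sup_E\langle b,\cdot\rangle+2\varepsilon$. The indices with $\langle b,x_{n+1+i}\rangle\ge\sup_E\langle b,\cdot\rangle+\varepsilon$ then carry a weight bounded away from zero. By (4.4), we can choose such indices with $\delta_{n+1+i}\to0$. This contradicts Lemma 4.1.

Next, average $\|Sy-Sx_{n+1+i}\|^2\le\|y-x_{n+1+i}\|^2$. By (4.4), we may replace $Sx_{n+1+i}$ by $x_{n+2+i}$, and the squared norms of the iterates cancel in the limit. Thus

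$$\|Sy\|^2-2\langle Sy,\bar x_{i+1}\rangle\le\|y\|^2-2\langle y,\bar x_i\rangle\qquad\forall y\in H. \tag{4.5}$$

Apply this with $y=q_n$, and apply (4.1) with $p=\bar x_i$. For large $n$ and all $i$, we obtain

$$2\langle x_n,\bar x_i\rangle\le2\langle x_{n+1},\bar x_{i+1}\rangle+\Delta_n. \tag{4.6}$$

**Step 2. $\Gamma(i,l)$ depends only on $i-l$.** By (4.4), $\Gamma(i,i)$ is constant. Fix $i,l$, and put

$$a_n=\|x_{n+1+i}-x_{n+1+l}\|,\qquad e_n=\|x_{n+2+i}-Sx_{n+1+i}\|+\|x_{n+2+l}-Sx_{n+1+l}\|.$$

Then $a_{n+1}\le a_n+e_n$ and $\mathbb M_je_n\to0$. By (4.3), $\sum_{I_j}e_n^2\le K_1$ for some $K_1>0$. For $\varepsilon>0$, let

$$B_j=\{n\in I_j:a_{n+1}<a_n-\varepsilon\}.$$

It is enough to show that $\alpha(B_j)\to0$ for each $\varepsilon$. Indeed, this gives $\mathbb M_j|a_{n+1}-a_n|\to0$, and hence $\Gamma(i+1,l+1)=\Gamma(i,l)$.

*Case (a).* Write $B_j=\{s_1<s_2<\cdots\}$, and fix $N$ with $N\varepsilon-2R_0\ge\sqrt{K_1}$. Between $s_k$ and $s_{k+N}$, the sequence $a_n\in[0,2R_0]$ drops $N$ times by more than $\varepsilon$. Therefore $\sum_{s_k\le n<s_{k+N}}e_n\ge\sqrt{K_1}$. By the Cauchy–Schwarz inequality,

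$$\frac1{s_{k+N}-s_k}\le\frac1{K_1}\sum_{s_k\le n<s_{k+N}}e_n^2.$$

Thus $B_j$ is a union of $N$ sets with $\mathcal E\le1$, and (G) applies.

*Case (b).* Suppose that $\alpha(B_j)\not\to0$. By (4.4), along a subsequence we can choose $n_j\in B_j$ with $x_{n_j+k+1}-Sx_{n_j+k}\to0$ for every $k\in\mathbb Z$. A further extraction gives $x_{n_j+k}\to p_k$, with $Sp_k=p_{k+1}$. Then $S$ maps the compact closure of $\{p_k\}$ onto itself and strictly decreases one distance. This contradicts Lemma 2.3.

*Case (c).* Here $\delta_n=0$, so $\sum_{I_j}e_n$ is bounded. Hence $|B_j|$ is bounded, and $\alpha(B_j)\to0$.

**Step 3. Averages of the $\bar x_i$ converge strongly.** The kernel $\Gamma$ is positive semidefinite. By Step 2 and Herglotz's theorem, $\Gamma(i,l)=\int\zeta^{i-l}d\nu(\zeta)$ for a finite positive measure $\nu$ on the unit circle. Convexity and weak lower semicontinuity give

$$\Big\|\sum_ic_i\bar x_i\Big\|^2\le\int\Big|\sum_ic_i\zeta^i\Big|^2d\nu(\zeta) \tag{4.7}$$

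for every finitely supported real sequence $(c_i)$.

Call a sequence of finitely supported probability vectors $\pi_n$ on $\mathbb Z$ *dispersed* if $\hat\pi_n(\zeta):=\sum_i\pi_n(i)\zeta^i\to0$ for each $\zeta\ne1$ on the circle. Apply (4.7) to differences of such vectors and use dominated convergence. It follows that $\sum_i\pi_n(i)\bar x_i$ converges strongly to a point $p\in E$, which is the same for all dispersed sequences.

Uniform distributions on intervals of growing length are dispersed. Averaging (4.5) over such intervals gives $\|Sy-p\|\le\|y-p\|$ for all $y$. Hence $p\in\Omega$. With $y=p$, (4.5) shows that $\langle p,\bar x_i\rangle$ is nondecreasing in $i$. Averaging over negative $i$ yields

$$\langle p,\bar x_0-p\rangle\ge0. \tag{4.8}$$

**Step 4. $\bar x_0=p$.** Fix $\Lambda>0$. Starting with a point mass at an index beyond which $\Lambda\alpha_n<1$, define probability vectors by

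$$\hat\pi_{n+1}(\zeta)=(1-\Lambda\alpha_n)\zeta\hat\pi_n(\zeta)+\Lambda\alpha_n.$$

They are dispersed, by (R) and Lemma 2.4(b) applied to $\zeta^{-n}\hat\pi_n(\zeta)$. Therefore

$$\xi_n:=\sum_i\pi_n(i)\bar x_i\to p,\qquad \xi'_n:=\sum_i\pi_n(i)\bar x_{i+1}\to p.$$

Moreover, $\xi_{n+1}=\xi'_n+\Lambda\alpha_n(\bar x_0-\xi'_n)$. Averaging (4.6) against $\pi_n$ gives

$$2\Lambda\alpha_n\langle x_{n+1},\bar x_0-\xi'_n\rangle\le2\langle x_{n+1},\xi_{n+1}\rangle-2\langle x_n,\xi_n\rangle+\Delta_n.$$

Sum over $I_j$, divide by $\alpha(I_j)$, and let $j\to\infty$. We obtain

$$2\Lambda\langle\bar x_0,\bar x_0-p\rangle\le(5R_0^2+2K)/c_0.$$

Since $\Lambda$ is arbitrary, $\langle\bar x_0,\bar x_0-p\rangle\le0$. Together with (4.8), this gives $\bar x_0=p\in\Omega$. □

**Theorem 4.1.** *Under the hypotheses of Lemma 4.2, the sequence generated by Algorithm 3.1 converges strongly to $x^*=P_\Omega f(x^*)$.*

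*Proof.* The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and Lemma 4.1 give

$$\|x_{n+1}-x^*\|^2\le(1-(1-L)\alpha_n)\|x_n-x^*\|^2+2\alpha_n\langle f(x^*)-x^*,x_{n+1}-x^*\rangle+O(\gamma_n).$$

Now apply Lemmas 4.2 and 2.4(a). □

We turn to the necessity of (G). We construct long sequences that follow a nonexpansive mapping, up to small rotations, and that point towards the anchor at prescribed times. Unit vectors that drift ever more slowly and tend weakly to zero also underlie the examples in [22, 23]. Here the vector must repeatedly return to its starting point.

**Times.** We proceed by levels $m=1,2,\dots$, starting with $P_1=1$. Given the integer $P_m$, a finite set $F_m\subset\mathbb N$ with at least two points will be chosen to the right of $\max F_{m-1}+1$. Put

$$W_m=(\min F_m,\max F_m]\cap\mathbb N.$$

We require that $\alpha(W_m)\le1$ and that all gaps of $F_m$ are at least $2mP_m$. We then take an integer $P_{m+1}\ge P_m$ so large that

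$$\varepsilon_m:=(2/P_{m+1})^{1/2}\quad\text{satisfies}\quad\varepsilon_m|W_m|\le1/m. \tag{4.9}$$

**Positions.** Put $r_{k+1}=0$ for $k\in F_m$, and

$$r_{k+1}=r_k+1/P_{\min\{\lfloor r_k\rfloor+1,\,m\}}\qquad(k\in W_m\setminus F_m).$$

Between returns to $0$, the position has nonincreasing speed, skips no integer, and reaches $m$ within $mP_m$ steps. Two positions advancing by this rule keep their order and do not move apart. The same holds for positions of different levels while both are below the smaller level.

**Pulses.** Let $V_m$ be a finite-dimensional Euclidean space with a unit vector $o$. Divide $[r_k,r_k+1)$ into $P_m$ equal cells, numbered from the left. A *pulse at $r_k$* is a $V_m$-valued function that vanishes outside this interval and equals a unit vector, called a *label*, on each cell.

For $k\in W_m$, we shall choose pulses $\varphi_k,\varphi'_k$ at $r_k$ with the following properties.

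- (L1) If $r_k<m$, all labels of both pulses are $o$. This rule also defines $\varphi_{\max F_m+1}$.
- (L2) If $k\notin F_m$, then $\varphi_{k+1}$ is the translate of $\varphi'_k$ to $r_{k+1}$.
- (L3) If $k\in F_m$, then $\varphi'_k$ is orthogonal in $L^2$ to $\varphi'_l$ for every other $l\in W_m$.

**The space.** Let $H_0=L^2(0,\infty)$. Let $H_m$ consist of the $V_m$-valued functions on $[m,m+|W_m|+1)$ that are constant on the cells of the grid $P_m^{-1}\mathbb Z$, with the $L^2$ norm. Each $H_m$, $m\ge1$, is finite-dimensional. Put

$$H'=\bigoplus_{m\ge0}H_m,\qquad H=H'\oplus\ell^2.$$

A pulse of level $m$ is regarded as an element of $H_0\oplus H_m$. Its part on $(0,m)$, which is a scalar function times $o$, is placed in $H_0$, and the rest in $H_m$.

With indicator functions taken in $H_0$, and $\mathbf e_1$ the first unit vector of $\ell^2$, define

$$u=\mathbf 1_{[0,1)}+\mathbf e_1,\qquad a_k=\mathbf 1_{[m,m+1)}+\varphi_k,\qquad b_k=\mathbf 1_{[m,m+1)}+\varphi'_k.$$

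Then $\|a_k\|^2=\|b_k\|^2=2$. Also $\langle u,a_{k+1}\rangle\ge0$, with value $1$ for $k\in F_m$. Finally, let $D$ equal $\varepsilon_mI$ on $H_m$ for $m\ge1$, and zero on $H_0\oplus\ell^2$.

**Lemma 4.3.** *Under (L1)–(L3), there is a nonexpansive $S:H\to H$ such that:*

(i) *$\|Sx\|\le\|(I-D)x\|$, and the $\ell^2$ component of $Sx$ is the right shift of that of $x$;*

(ii) *$\|Sb_k-a_{k+1}\|\le2\varepsilon_m$ for $k\in W_m$;*

(iii) *$\langle u,p\rangle\le0$ for every $p\in Fix(S)$.*

*Proof.* We first show that $\langle a_{k+1},a_{l+1}\rangle\ge\langle b_k,b_l\rangle$ for distinct $k,l\in W_m$. If either index lies in $F_m$, this follows from (L3). Otherwise, suppose $r_k\le r_l$.

- If $r_k\ge m-1$, both pulses are translated by the same amount.
- If $r_k<m-1$ and $r_l\ge m$, they are disjoint before and after the step.
- In the remaining case, their labels are $o$. Their inner product is $(1-|r_k-r_l|)_+$, which does not decrease.

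Now let $k\in W_m$ and $l\in W_{m'}$ with $m'>m$. Write $r=r_k$ and $r'=r_l$. Then $\langle b_k,b_l\rangle$ is the length of

$$[r',r'+1)\cap\Big([m,m+1)\cup\big([r,r+1)\cap[0,m)\big)\Big).$$

The same formula with the next positions gives $\langle a_{k+1},a_{l+1}\rangle$. If $r'\ge m$, the length is $(m+1-r')_+$, and it decreases by at most $1/P_{m+1}$. This includes $l\in F_{m'}$, when the length is zero. If $r'<m$, the length is

$$\begin{cases}(1-|r-r'|)_++(r'+1-m)_+,&r\le m-1,\\ (1-(r-r')_+)_+,&m-1\le r\le m,\\ (r'+1-m)_+,&r\ge m.\end{cases}$$

None of these expressions decreases when the positions advance, and a return of $r$ to $0$ can only add to the length. Hence

$$\|a_{k+1}-a_{l+1}\|^2\le\|b_k-b_l\|^2+\varepsilon_m^2.$$

Enlarge $H'$ by new orthonormal vectors $h_k$. By these estimates, the assignment

$$0\mapsto0,\qquad b_k+\varepsilon_mh_k\mapsto a_{k+1}\quad(k\in W_m,\ m\ge1)$$

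is nonexpansive. Extend it by Lemma 2.2 and restrict it to obtain $S_0:H'\to H'$. Let $S$ be the direct sum of $S_0\circ(I-D)$ and the right shift. Properties (i) and (ii) follow.

If $Sp=p$, the $\ell^2$ component of $p$ vanishes, and $\|a_{k+1}-p\|\le\|b_k-p\|+2\varepsilon_m$. Take $k=\min F_m+1+i$ with $i$ fixed. For large $m$, the pulse $\varphi_k=\varphi'_k$ is an indicator function $g_i\in H_0$ that does not depend on $m$. Letting $m\to\infty$ gives $\langle p,g_i\rangle\le\langle p,g_{i+1}\rangle$. Since $g_0=\mathbf 1_{[0,1)}$ and $g_i\rightharpoonup0$, (iii) follows. □

**Lemma 4.4.** *Let $Q_k$ be linear operators of norm at most $1$, and let*

$$x_{k+1}=\alpha_ku+(1-\alpha_k)SQ_kx_k. \tag{4.10}$$

*If $\liminf_m\big(2\alpha(F_m)-3\sum_{k\in W_m}\|Q_ka_k-b_k\|\big)>0$, then $x_k\not\to0$.*

*Proof.* Suppose that $x_k\to0$, so that $v_k:=SQ_kx_k\to0$. For $k\in W_m$,

$$\|v_k-a_{k+1}\|\le\|x_k-a_k\|+\|Q_ka_k-b_k\|+2\varepsilon_m.$$

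The first two norms tend to $\sqrt2$ as $m\to\infty$. Since $x_{k+1}=v_k+\alpha_k(u-v_k)$, it follows that

$$\|x_{k+1}-a_{k+1}\|^2\le\|x_k-a_k\|^2+3\|Q_ka_k-b_k\|+6\varepsilon_m-2\alpha_k\langle u,a_{k+1}\rangle+o(\alpha_k).$$

Sum over $W_m$ and use (4.9). This gives $2\alpha(F_m)\le3\sum_{W_m}\|Q_ka_k-b_k\|+o(1)$, a contradiction. □

In both applications, $x_1=0$ and $Q_k$ leaves the $\ell^2$ component unchanged. Then $\|x_k\|\le\sqrt2$, and the $\ell^2$ component $\omega_k$ of $x_k$ is

$$\omega_k(i)=\alpha_{k-i}\prod_{k-i<l<k}(1-\alpha_l)\quad(1\le i<k),\qquad \omega_k(i)=0\quad(i\ge k). \tag{4.11}$$

These vectors are distinct, and $\|\omega_k\|_\infty\to0$ by (1.2).

**Theorem 4.2.** *Let $\alpha_n\in(0,1)$ satisfy (1.2). The following are equivalent.*

(i) *In every real Hilbert space, every sequence generated by Algorithm 3.1 under (A1)–(A6) converges strongly to $x^*$.*

(ii) *Conditions (R) and (G) hold.*

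*If (i) is restricted to finite-dimensional spaces, it is equivalent to (R) alone.*

*Proof.* Sufficiency is Theorem 4.1. For necessity, take $C=H$, $A=0$, and $\theta_n=0$.

Let $H=\mathbb C$, $T=I$, $f\equiv1$, and $Sx=\bar\zeta x$, where $|\zeta|=1$ and $\zeta\ne1$. Then $x^*=0$ and

$$\zeta^{n+1}x_{n+1}=(1-\alpha_n)\zeta^nx_n+\alpha_n\zeta^{n+1}.$$

By Lemma 2.4(b), (R) is necessary.

Suppose that (G) fails. For some $c_0>0$, arbitrarily late windows contain a set $F$ with $\alpha(F)\ge c_0$ and $\mathcal E(F)\le1$. Fix an integer $N_0>12/c_0$. Keeping every $N_0$th point, with a suitable starting point, leaves a set with $\alpha\ge c_0/N_0$ and $\mathcal E\le N_0^{-2}$.

Given $P_m$, delete the points whose predecessor is closer than $2mP_m$. There are at most $2mP_m$ of them. Taking the window late enough, we obtain an admissible $F_m$ with

$$\alpha(F_m)\ge\frac{c_0}{2N_0},\qquad\mathcal E(F_m)\le\frac1{N_0^2}. \tag{4.12}$$

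Let $V_m$ have an orthonormal basis consisting of $o$ and vectors $o_{s,i}$, where $s\in F_m$ and $1\le i\le P_m$. Consider consecutive points $s,s+g$ of $F_m$. Put $N=\lfloor g/2\rfloor$ and $\vartheta=\pi/(2N)$.

At the first $N$ times $k\in(s,s+g]$ with $r_k\ge m$, obtain $\varphi'_k$ from $\varphi_k$ by rotating the $i$th label through $\vartheta$ in the oriented plane $(o,o_{s,i})$, for every $i$. At other times, put $\varphi'_k=\varphi_k$. Together with (L1) and (L2), this defines the pulses. The labels of $\varphi'_{s+g}$ are $o_{s,i}$. On a common cell, any other pulse of this level has a label in $\operatorname{span}\{o,o_{s',i'}\}$ with $(s',i')\ne(s,i)$. Thus (L3) holds.

At a rotation time $k$, let $R_k$ be the orthogonal operator on $H$ that performs these cellwise rotations through $2\vartheta$ and is the identity elsewhere. At all other times, put $R_k=I$. Define

$$Q_k=\tfrac12\big(I+(I-D)R_k\big).$$

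At rotation times, $\frac12(I+R_k)\varphi_k=\cos\vartheta\,\varphi'_k$. Since $N\vartheta^2/2\le4/g$,

$$\sum_{k\in W_m}\|Q_ka_k-b_k\|\le4\mathcal E(F_m)+1/m.$$

By (4.12) and Lemma 4.4, the sequence (4.10) with $x_1=0$ does not converge to $0$.

It remains to realize all $Q_k$ by a single demimetric mapping. By (4.11), each $x_k$ with $k\ge2$ has positive distance from the set of the other iterates. Choose Lipschitz functions $\chi_k:H\to[0,1]$ with $\chi_k(x_k)=1$, supported in disjoint balls of radius at most $1$ that contain no other iterate. Set

$$Tx=(I-D)\Big(x+\sum_{k\ge2}\chi_k(x)(R_kx-x)\Big).$$

The summands are Lipschitz, their supports are disjoint and uniformly bounded, and $\|R_k-I\|\to0$. Hence the series converges uniformly, and $T$ is uniformly continuous.

The mapping $T$ preserves the component in $H_0\oplus\ell^2$, and it multiplies the norm of the component in $H_m$ by at most $1-\varepsilon_m$. Therefore $Fix(T)=H_0\oplus\ell^2$, and $\|Tx-p\|\le\|x-p\|$ for $p\in Fix(T)$. That is, $T$ is $0$-demimetric. Moreover, if $x_i-Tx_i\to0$, then the component of $x_i$ in each $H_m$, $m\ge1$, tends to zero. So $I-T$ is demiclosed at zero.

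With $t_n=1/2$, $f\equiv u$, and $x_0=x_1=0$, Algorithm 3.1 generates (4.10). We have $0\in\Omega$, and $x^*=0$ by Lemma 4.3(iii). Thus (i) fails. □

**Remark 4.1.** The sequences in these counterexamples do not even converge weakly. If $x_n\rightharpoonup x$, then $\bar x_i=x$ in the proof of Lemma 4.2, and Step 1 alone gives $x\in\Omega$. So (4.2) holds and $x_n\to x^*$, without (R) or (G).

## 5. An Example with a Sharp Threshold

We now show that the projection and contraction step can take over the role of $T$. For $c>1$, put $n_j=\lfloor j^c\rfloor$ and

$$\alpha_n=\begin{cases}1/(j+1),&n=n_j,\\ 2^{-n},&\text{otherwise.}\end{cases} \tag{5.1}$$

**Theorem 5.1.** *Consider Algorithm 3.1 with $T=I$, the weights (5.1), and any fixed admissible $\beta,\mu,\tau_1$. Strong convergence to $x^*$ for all data satisfying (A1)–(A6) holds*

(i) *in all finite-dimensional spaces if and only if $c$ is not an integer;*

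(ii) *in all Hilbert spaces if and only if $c<2$.*

*Proof.* A window beginning in $(n_{M-1},n_M]$ contains only times $n_j$ with $M\le j=O(M)$. Its length is $O(M^c)$, and its largest weight is $O(1/M)$.

If $c$ is not an integer, then $(aj^c)$ is uniformly distributed modulo $1$ for every real $a\ne0$ [24, Chapter 1, §3]. For $\zeta=e^{2\pi\mathrm iy}$ with $0<y<1$, write

$$\zeta^{n_j}=e^{2\pi\mathrm iyj^c}e^{-2\pi\mathrm iy\{j^c\}}.$$

Approximate the last factor, as a function of the fractional part, by trigonometric polynomials in $L^1(0,1)$. This gives $\sum_{j\le N}\zeta^{n_j}=o(N)$, and (R) follows by summation by parts.

If $c\ge2$ is an integer, then $n_j$ is periodic modulo $4$ and omits the residue $2$. Hence $\zeta^{n_j}$ has nonzero mean for some fourth root of unity $\zeta\ne1$, and (R) fails. Theorem 4.1 and the rotation example now give (i).

If $c<2$, then (2.1) gives $\alpha(F)=O(M^{c/2-1})$ for every subset $F$ of such a window with $\mathcal E(F)\le1$. Thus (G) holds, and the scheme converges. The case $c=2$ is covered by (i). From now on, let $c>2$.

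**The pulses.** In the construction of Section 4, take $F_m=\{n_j:M\le j\le2M\}$, where $M=M_m$ is sufficiently large in terms of $m$, $P_m$, and the earlier levels. Then $\alpha(F_m)\to\log2$. Put

$$B=\lceil\log_2((M+1)P_m)\rceil,\qquad N=\lceil M^{c/2}\rceil,\qquad\vartheta_m=\frac{\pi}{2N}.$$

Let $V_m=(\mathbb R^2)^{\otimes B}$ and $o=(1,0)^{\otimes B}$. Assign distinct binary words of length $B$ to the pairs $(s,i)$ with $s\in F_m$ and $1\le i\le P_m$.

Call the cells $[m+q,m+q+1/P_m)$, $1\le q\le BN$, *gates*. Define a skew operator $J$ on $H$ as follows. On gate $q$ of $H_m$, $e^{-\vartheta J}$ rotates tensor factor number $\lceil q/N\rceil$ through $\vartheta$. Off the gates, and on $H_0\oplus\ell^2$, put $J=0$. Then $J^2=-\Pi$, where $\Pi$ is the orthogonal projection onto the gates.

A pulse occupies at most one gate at a time. Let $k\in W_m$, and let $s$ be the last point of $F_m$ before $k$. Call $k$ *active* if some cell $i$ of the pulse occupies a gate $q$ and digit $\lceil q/N\rceil$ of the word of $(s,i)$ is $1$. Put $\varphi'_k=e^{-\vartheta_mJ}\varphi_k$ at active times, and $\varphi'_k=\varphi_k$ otherwise.

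Each cell passes each gate once. Once $r_k>m+BN$, its label is therefore the basis tensor given by its word, and these tensors are orthonormal. The gaps of $F_m$ have order $M^{c-1}$, which is much larger than $P_m(m+BN+3)$. Thus $r_k\ge m+BN+2$ for $k\in F_m\cap W_m$, and (L3) follows. Let $S$ be given by Lemma 4.3.

There are at most $MP_mBN$ active times of level $m$. Since $c>2$, we may require that

$$MP_mBN\vartheta_m^2\le1/m,\qquad 4M\vartheta_m/\beta\le\kappa_0:=\mu/53. \tag{5.2}$$

**The operator.** We use the vector $\omega_k$ of (4.11) to recognize the time $k$. Let $n_j<k\le n_{j+1}$ with $M\le j<2M$. The coordinates of $\omega_k$ with indices $k-n_j$ and $k-n_{j-1}$ are at least $1/(3M)$. All its other coordinates before $k-n_{j-1}$ are at most $1/(12M)$. These two indices determine $k$, because the gaps $n_j-n_{j-1}$ are eventually strictly increasing.

We may also choose the later levels so that $\|\omega_l\|_\infty\le1/(12M_m)$ at all their times $l$. It follows that

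$$\max_{i\le n_{2M_m}}|\omega_k(i)-\omega_l(i)|\ge\frac1{4M_m}\qquad\Big(k\in W_m,\ l\in\bigcup_{m'}W_{m'},\ l\ne k\Big). \tag{5.3}$$

For $x\in H$ with $\ell^2$ component $\omega$, define

$$\psi(x)=\kappa_0\langle Dx,x\rangle+\sup_{m}\ \max_{\substack{k\in W_m\\ k\text{ active}}}\frac{\vartheta_m}{\beta}\Big(1-4M_m\max_{i\le n_{2M_m}}|\omega(i)-\omega_k(i)|\Big)_+.$$

Let $C$ be the closed ball of radius $4$ about $0$, and set

$$Ax=\tau_1^{-1}\psi(P_Cx)\,JP_Cx.$$

On $C$, the function $\psi$ is at most $17\kappa_0$ and is $9\kappa_0$-Lipschitz. Hence $\tau_1A$ is $\mu$-Lipschitz on $H$, and $\tau_n=\tau_1$ for all $n$.

The operator $D$ is compact, and the second term of $\psi$ is a uniform limit of continuous functions of finitely many coordinates. So $A$ is sequentially weakly continuous on $C$.

Finally, $Ax$ is a nonnegative multiple of $Jx$, with a positive factor whenever $Jx\ne0$. Since $\langle Jx,y-x\rangle=\langle Jy,y-x\rangle$, the operator $A$ is pseudomonotone. Thus (A1) holds.

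**The iteration.** Take $f\equiv u$, $\theta_n=0$, and $x_0=x_1=0$. Again $x^*=0$. If $\|x_k\|\le\sqrt2$ and $\sigma_k=\psi(x_k)$, then $\sigma_k<1$ and the projection in Step 2 is inactive. Hence

$$y_k=x_k-\sigma_kJx_k,\qquad d_k=\psi(y_k)(Jx_k+\sigma_k\Pi x_k).$$

Substitution in Step 3 gives $z_k=Q(\sigma_k)x_k$, where

$$Q(\sigma)=I-\frac{\beta\sigma}{1+\sigma^2}(J+\sigma\Pi).$$

On the range of $\Pi$, identify $J$ with multiplication by $\mathrm i$. Then $Q(\sigma)$ is multiplication by $1-\beta\sigma/(\sigma-\mathrm i)$. Consequently,

$$\|Q(\sigma)\|\le1,\qquad\|Q(\sigma)-Q(\sigma')\|\le2|\sigma-\sigma'|,\qquad\|Q(\sigma)-e^{-\beta\sigma J}\|=O(\sigma^2).$$

By induction, $\|x_k\|\le\sqrt2$ for all $k$, and (4.10) holds with $Q_k=Q(\sigma_k)$.

Suppose that $x_k\to0$. Since $D$ commutes with $Q_k$, Lemma 4.3(i) gives

$$\|x_{k+1}\|^2\le\|x_k\|^2-\langle Dx_k,x_k\rangle+2\alpha_k\langle u,x_{k+1}\rangle.$$

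Therefore $\sum_{k\in W_m}\langle Dx_k,x_k\rangle\to0$. By (5.3), for $k\in W_m$, the number $\sigma_k-\kappa_0\langle Dx_k,x_k\rangle$ equals $\vartheta_m/\beta$ at active times and $0$ otherwise. With (5.2), this yields

$$\sum_{k\in W_m}\|Q_ka_k-b_k\|\to0.$$

Since $\alpha(F_m)\to\log2$, this contradicts Lemma 4.4 and proves (ii). □

## 6. Conclusion

Under (1.2), conditions (R) and (G) characterize the weights for which Algorithm 3.1 converges strongly for all admissible data in Hilbert spaces. Condition (G) cannot be detected in finite dimensions. For example, the weights (5.1) with $c=5/2$ work in every Euclidean space, but fail in a separable Hilbert space for a Lipschitz pseudomonotone operator and one nonexpansive mapping.

Our proof that (G) is necessary for arbitrary weights uses the demimetric step. For $T=I$, we have proved sufficiency and the sharp threshold for (5.1), but have not decided whether (G) itself is necessary.
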